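# When does one trajectory determine the random vector field? Identifiability for analytic systems driven by colored noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differential equations on a compact analytic manifold driven by multiplicative colored noise. The noise is a nondegenerate Ornstein–Uhlenbeck process of unknown finite dimension, the coefficients are unknown and analytic, and the noise vector fields span the tangent space. We determine exactly when two such equations have the same stationary law, without assuming any separation of scales. Their drifts always coincide. In dimension at most three, the full space-time covariances of the driving vector fields coincide too, unless the manifold is $S^3$ or $\mathbb{RP}^3$, where this can fail. In any dimension they coincide outside an explicit exceptional class of models. In these cases one trajectory determines the law of the whole stochastic flow and of its white noise limit. We also construct a strongly consistent estimator from observations at Poisson times, corrupted by measurement noise with a known injective kernel.

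## 1 Introduction

Many physical systems are described by a state that moves in a random vector field. A drifter in the ocean is a typical example: the measurements record one path, while the object of interest is the field that carries it. The law of the field, unlike that of one path, tells us whether nearby particles disperse or synchronize and how the system responds to an added force. Relating these Eulerian and Lagrangian descriptions is an old difficulty in the theory of turbulence [7].

If the field is white in time, a single path cannot determine its law. The path is a diffusion, and its generator involves the spatial covariance only on the diagonal. Moreover, the mean of the field and the noise-induced drift enter only through their sum. Thus very different flows have the same one-point motion [10]. Physical noise has a positive correlation time, however, and one may ask whether the missing information is present before the white noise limit is taken.

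Our starting point is the work of Pavliotis, Reich and Zanoni [17]. Following earlier studies of multiscale diffusions [18, 1], they use filtered data to estimate the drift of the limit equation from a path driven by colored noise. They prove asymptotic unbiasedness as the observation time diverges and then the correlation time vanishes. Their results cover linearly parametrized drifts with additive noise, and one planar example with a Lévy area correction. They ask for extensions to general multiplicative noise, to nonparametric models, and to discrete noisy data. The goal of this paper is to determine everything that such data can identify in their general model, on a compact state space and with analytic coefficients.

The closest results that we know at fixed correlation time concern scalar equations driven by scalar noise [12, 20, 6]. In particular, Willers and Kamps [20] show that the linear model is determined up to an exchange of two rates, and they expect uniqueness for nonlinear models on the basis of experiments. In these works the noise can be computed from the position and velocity once the coefficients are given. This is no longer possible when the noise has more components than the state, as is usual for random velocity fields.

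Our main contribution is a necessary and sufficient condition for two models, with any finite numbers of noise components, to generate the same law (Theorem 3.1). We assume throughout that the noise is nondegenerate and that its vector fields span the tangent space. The condition implies that the drift is always identifiable. It also implies that the entire law of the field is identifiable on every compact manifold of dimension at most three except $S^3$ and $\mathbb{RP}^3$, and for non-exceptional models in every dimension (Theorem 3.3). We then obtain a strongly consistent estimator which uses neither the correlation time nor the dimension of the noise (Theorem 3.7). We do not obtain convergence rates, and we do not cover the examples on $\mathbb R^d$ in [17].

The proof studies the algebra of operators generated by the observed variables and the generator. This viewpoint goes back to work on functions of Markov chains [2, 8] and to the estimation algebra of Brockett and Mitter [4, 9]. The new step is a commutator computation showing that, in our setting, this algebra contains every component of the noise that enters the field, including those that cannot be read off from the velocity.

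**Outline.** Section 2 introduces the model and Section 3 states the results, which are proved in Section 4. Section 5 discusses the white noise limit, and Section 6 lists some open questions.

## 2 Problem setting

Let $M$ be a compact connected real-analytic manifold without boundary, of dimension $d\ge1$, for instance a torus or a sphere. The system considered in [17] and [16, Section 5.1] is

$$
\mathrm dX_t=h(X_t)\,\mathrm dt+g(X_t)\frac{Y_t}{\varepsilon}\,\mathrm dt,\qquad
\mathrm dY_t=-\frac{A}{\varepsilon^2}Y_t\,\mathrm dt+\frac{\sigma}{\varepsilon}\,\mathrm dW_t, \tag{2.1}
$$

where $Y_t\in\mathbb R^n$ and $\Sigma=\sigma\sigma^\top$ is positive definite. We keep $\varepsilon>0$ fixed and unknown. Replacing $Y$, $g$, $A$ by $\varepsilon\Sigma^{-1/2}Y$, $\varepsilon^{-2}g\Sigma^{1/2}$, $\varepsilon^{-2}\Sigma^{-1/2}A\Sigma^{1/2}$ gives

$$
\dot X_t=h(X_t)+g(X_t)Y_t,\qquad \mathrm dY_t=-AY_t\,\mathrm dt+\mathrm dW_t, \tag{2.2}
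$$

with a standard Brownian motion $W$ in $\mathbb R^n$. A *model* is a quadruple $\mathfrak m=(n,h,g,A)$ satisfying the following conditions.

**Assumption 2.1.** The drift $h$ and the columns $g_1,\dots,g_n$ of $g$ are analytic vector fields, and $g(x)\colon\mathbb R^n\to T_xM$ is onto for every $x$. The eigenvalues of $A$ have positive real parts.

By Lemma 4.1 below, (2.2) has a unique stationary law. Unless stated otherwise, $(X_t,Y_t)_{t\in\mathbb R}$ is stationary. Two models $\mathfrak m,\mathfrak m'$ are *equivalent* if the processes $X$ and $X'$ have the same law. Primes always refer to the second model.

The driving field $u(t,x)=h(x)+g(x)Y_t$ is Gaussian. Its law is described by its mean $h$ and its covariance

$$
C(t;x,\bar x)=\operatorname{Cov}\big(u(t,x),u(0,\bar x)\big)=g(x)e^{-tA}\Sigma_\infty g(\bar x)^\top,\qquad t\ge0,
$$

where $A\Sigma_\infty+\Sigma_\infty A^\top=I$. The natural unknown is $(h,C)$, since one Gaussian process has many Markovian realizations [13]. The white noise limit depends only on $h$ and on

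$$
\mathcal D(x,\bar x)=\int_0^\infty C(t;x,\bar x)\,\mathrm dt=g(x)A^{-1}\Sigma_\infty g(\bar x)^\top, \tag{2.3}
$$

and these do not change with $\varepsilon$ in (2.1).

**Example 2.2.** Compactness cannot simply be dropped. On $\mathbb R$, take $h(x)=-\alpha_1x$, $g=1$ and $A=\alpha_2$, with $\alpha_1,\alpha_2>0$. Then $X$ is Gaussian, with spectral density proportional to $(\alpha_1^2+\omega^2)^{-1}(\alpha_2^2+\omega^2)^{-1}$. The two rates can be exchanged, as observed in [20].

### 2.1 The active part of the noise

Let $\mathcal V\subset\mathbb R^n$ be the orthogonal complement of $\{y: g(x)y=0\text{ for all }x\}$, and let $\pi$ be the orthogonal projection onto $\mathcal V$. Only $U=\pi Y$ enters the field. This process need not be Markovian, so we describe it through its innovations.

Write $A$ in blocks $A_{ij}$ along $\mathcal V\oplus\mathcal V^\perp$. An eigenvector of $A_{22}$ annihilated by $A_{12}$ is an eigenvector of $A$, so its eigenvalue has positive real part. Under this detectability condition, the steady-state Kalman–Bucy theory [11, Chapter 4] gives a unique $Q\ge0$ with

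$$
A_{22}Q+QA_{22}^\top+QA_{12}^\top A_{12}Q=I,
$$

and the eigenvalues of $\Gamma=A_{22}+QA_{12}^\top A_{12}$ have positive real parts. Set

$$
G=\Gamma QA_{12}^\top-A_{21}-QA_{12}^\top A_{11},\qquad
\Lambda=A_{11}-A_{12}QA_{12}^\top,\qquad
\kappa(s)=A_{12}e^{-s\Gamma}G,
$$

and $\xi_t=\int_0^\infty e^{-s\Gamma}GU_{t-s}\,\mathrm ds$. The conditional mean of $(I-\pi)Y_t$ given the past of $U$ is $\xi_t-QA_{12}^\top U_t$, and the filter equations read

$$
\mathrm dU_t=-(\Lambda U_t+A_{12}\xi_t)\,\mathrm dt+\mathrm dB_t,\qquad \dot\xi_t=-\Gamma\xi_t+GU_t. \tag{2.4}
$$

Here $B$ is a standard Brownian motion in the filtration of $U$, and $A_{12}\xi_t=\int_0^\infty\kappa(s)U_{t-s}\,\mathrm ds$. The drift matrix of (2.4) is similar to $-A$, so this linear system is stable. If $g_1,\dots,g_n$ are linearly independent as vector fields, then simply $U=Y$, $\Lambda=A$ and $\kappa=0$.

## 3 Identification of the field from one trajectory

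We write $D_v$ for the derivative with respect to $x$ in the direction $v$.

### 3.1 Equivalent models

The first result lists all coincidences between models.

**Theorem 3.1.** *Two models satisfying Assumption 2.1 are equivalent if and only if $h=h'$ and there is a smooth family of linear isometries $O(x)$ from $\mathcal V$ onto $\mathcal V'$ such that $g=g'O$ on $\mathcal V$ and*

$$
(D_{gw}O)\,w=0,\qquad D_hO=O\Lambda-\Lambda'O,\qquad O(x)\kappa(s)=\kappa'(s)O(\bar x) \tag{3.1}
$$

*for all $w\in\mathcal V$, $x,\bar x\in M$ and $s\ge0$. In that case $(X,O(X)U)$ and $(X',U')$ have the same law.*

A constant $O$ is a change of basis and leaves the law of the field unchanged. A nonconstant $O$ requires the following structure.

**Definition 3.2.** A model is *exceptional* if there is a nonzero subspace $E\subset\mathcal V$ such that:

- (a) $E$ is orthogonal to $\ker g(x)$ for every $x$;
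- (b) $E$ is invariant under $\Lambda$ and $\Lambda^\top$, it is annihilated by all $\kappa(s)$ and $\kappa(s)^\top$, and every eigenvalue of $(\Lambda+\Lambda^\top)|_E$ has multiplicity at least three;
- (c) the vector fields $ge$, $e\in E$, do not all commute.

Thus an exceptional model has at least three noise components which evolve on their own, can be read off from the position and velocity, and act through noncommuting vector fields. The next theorem is our main result.

**Theorem 3.3.** *Let $\mathfrak m$ and $\mathfrak m'$ satisfy Assumption 2.1 and be equivalent. Then $h=h'$. Moreover $C=C'$, so that the fields $u$ and $u'$ have the same law, in each of the following cases:*

- *(i) $d\le3$, and $M$ is diffeomorphic neither to $S^3$ nor to $\mathbb{RP}^3$;*
- *(ii) $\mathfrak m$ is not exceptional.*

**Remark 3.4.** In (ii) nothing further is required of $\mathfrak m'$. Each of the following implies that $\mathfrak m$ is not exceptional:

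- the fields $g_i$ commute, as they do for additive noise on a torus;
- the kernels $\ker g(x)$, $x\in M$, together span a subspace of codimension at most two;
- the fields $g_i$ are linearly independent and every eigenvalue of $A+A^\top$ has multiplicity at most two.

**Example 3.5.** Both manifolds excluded in (i) carry counterexamples. Let $S^3$ be the unit quaternions, identify $\mathbb R^3$ with the imaginary quaternions, and fix $q\in\mathbb R^3$. Set

$$
h(x)=h'(x)=xq,\qquad g(x)y=xy,\qquad g'(x)y=yx,\qquad Ay=y+qy-yq,\qquad A'=I.
$$

The isometries $O(x)y=xyx^{-1}$ satisfy $g=g'O$ and $(D_{ge}O)y=O(ey-ye)$. Hence (3.1) holds and the models are equivalent. However, $u-h$ is left-invariant while $u'-h$ is right-invariant, so their laws differ.

For $q\ne0$ even the diffusion coefficients of the limit equations differ, since $\mathcal D(1,1)=A^{-1}/2$ and $\mathcal D'(1,1)=I/2$ have different symmetric parts. The construction descends to $\mathbb{RP}^3=S^3/\{\pm1\}$. It reflects the two parallelisms with common geodesics studied by Cartan and Schouten [5].

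### 3.2 A strongly consistent estimator

We now allow discrete and noisy data. Random sampling times are a classical way to avoid aliasing [19].

**Assumption 3.6.** The times $t_1<t_2<\cdots$ form an independent Poisson process with a known rate $\lambda>0$. Given these times and $(X,Y)$, the observations $\Xi_i$ are independent with laws $\nu(X_{t_i},\cdot)$, where $\nu$ is a known Markov kernel. There are countably many measurable functions $f$ with $|f|\le1$ such that the functions $\nu f(x)=\int f\,\mathrm d\nu(x,\cdot)$ are continuous and span a dense subspace of the continuous functions on $M$.

This includes exact observations and, on a torus, additive Gaussian errors. The rate $\lambda$ may be arbitrarily small.

We use the minimum distance method [21], which was applied to multiscale data in [3]. Consider all statistics

$$
\prod_{l=0}^rf_l(\Xi_{i+l})\prod_{l=1}^re^{-q_l(t_{i+l}-t_{i+l-1})},\qquad r,q_l\in\{0,1,2,\dots\}, \tag{3.2}
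$$

with $f_l$ as in Assumption 3.6. Enumerate them as $\psi_j(i)$, $j\ge1$, allowing repetitions, so that the $j$-th has $r=r_j\le j$. Let $m_j(\mathfrak m)$ be its stationary mean. For $N$ observations define

$$
\widehat m_j=\frac1N\sum_{i=1}^{N-r_j}\psi_j(i),\qquad
\Delta_N(\mathfrak m)=\sum_{j\ge1}2^{-j}\,|m_j(\mathfrak m)-\widehat m_j|.
$$

Fix finitely many closed balls in analytic charts whose interiors cover $M$. Let $\Theta_k$ consist of the models with $n\le k$, $\|A\|\le k$ and $\operatorname{Re}\operatorname{spec}A\ge1/k$ which satisfy, on these balls,

$$
gg^\top\ge I/k,\qquad |\partial^\alpha h|+\|\partial^\alpha g\|\le k^{|\alpha|+1}\alpha!\quad\text{for all }\alpha.
$$

These sets increase and exhaust all models. They are compact for convergence of $n$ and $A$ together with $C^\infty$ convergence of $h$ and $g$. Fix a sequence of models containing a dense subset of each $\Theta_k$.

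Let $N$ be the largest power of two not exceeding the sample size. Take the least $k$ for which some member of the sequence lies in $\Theta_k$ and satisfies $\Delta_N<N^{-1/4}$, and let $\widehat{\mathfrak m}_N$ be the first such member. If there is none, use a fixed model.

**Theorem 3.7.** *Let Assumptions 2.1 and 3.6 hold, and start (2.2) from any point. Almost surely, $\widehat h_N\to h$ in $C^\infty(M)$. If (i) or (ii) of Theorem 3.3 holds, then almost surely also*

$$
\widehat C_N(t;\cdot,\cdot)\to C(t;\cdot,\cdot)\ \text{ for all }t\ge0,\qquad \widehat{\mathcal D}_N\to\mathcal D,\qquad\text{in }C^\infty(M\times M).
$$

## 4 Identifiability and convergence analysis

We first collect the ergodic properties of one model. We then show that the active noises of equivalent models are related by an affine isometry depending on $x$. Finally we determine this isometry.

### 4.1 Ergodic properties

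Let $P_t$ and $L$ be the semigroup and generator of (2.2).

**Lemma 4.1.** *There is a unique invariant probability measure $\mu$. It has full support, and for some $K$,*

$$
\|P_t((x,y),\cdot)-\mu\|_{\mathrm{TV}}\le K(1+|y|^2)e^{-t/K}.
$$

*Proof.* The fields $\partial_{y_i}$ and their brackets with the drift span the tangent space, because $g$ is onto. By Hörmander's theorem there is a smooth transition density.

The law of $Y$ on $[0,t]$ has full support among continuous paths starting at $y$, and $X_t$ depends continuously on $Y\in L^1(0,t)$. Any smooth curve $x(\cdot)$ is produced by the control $g^\top(gg^\top)^{-1}(\dot x-h)$. Since continuous paths with prescribed endpoints are dense in $L^1$, every nonempty open set is reached with positive probability at every positive time.

Finally, if $A^\top Z+ZA=I$, then $L(y\cdot Zy)=-|y|^2+\operatorname{tr}Z$. A continuous transition density, irreducibility and such a Lyapunov function give the stated bound by Harris' theorem [14, Section 2]. ∎

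Let $\mathscr C$ be the space of smooth functions on $M\times\mathbb R^n$ for which every derivative is bounded by $Ke^{K|y|}$, with $K$ depending on the derivative. These functions are $\mu$-integrable, as the $y$-marginal of $\mu$ is Gaussian.

**Lemma 4.2.** *The space $\mathscr C$ is invariant under $P_t$, and $(P_t\varphi-\varphi)/t\to L\varphi$ in $L^1(\mu)$ as $t\to0$ for $\varphi\in\mathscr C$.*

*Proof.* Write $Y_s=e^{-sA}y+Y^0_s$. Grönwall's inequality for the variational equations bounds each derivative of $X_t$ with respect to $(x,y)$ by $K\exp(K|y|+K\sup_{s\le t}|Y_s^0|)$. The supremum has Gaussian tails, so we may differentiate under the expectation. The second claim follows from Itô's formula and the strong continuity of $P_t$ on $L^1(\mu)$. ∎

**Lemma 4.3.** *The process $B$ in (2.4) is a Brownian motion in the filtration of $(X,U)$.*

*Proof.* Let $X^T$ start from a fixed point at time $-T$ and be driven by the stationary $Y$. It is adapted to $U$. Hence the increments of $B$ after time $t$ are independent of $(X^T,U)$ up to time $t$.

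By Lemma 4.1, the law of $(X^T,Y)$ on any half-line $[-S,\infty)$ converges in total variation to the stationary law as $T\to\infty$. The increments of $B$ are $L^2$ limits of functions of $Y$ on such half-lines, with errors that do not depend on $T$. The independence therefore persists in the limit. ∎

### 4.2 Recovering the hidden noise

In this subsection $\mathfrak m$ and $\mathfrak m'$ are equivalent. Call $(\varphi,\varphi')\in\mathscr C\times\mathscr C'$ *matched* if

$$
\mathbb E\big[\Phi((X_s)_{s\le0})\,\varphi(X_0,Y_0)\big]=\mathbb E\big[\Phi((X'_s)_{s\le0})\,\varphi'(X'_0,Y'_0)\big]
$$

for every bounded measurable $\Phi$.

**Lemma 4.4.** *The matched pairs form a vector space containing $(1,1)$. It is invariant under $(P_t,P_t')$, under $(L,L')$, and under multiplication by smooth functions of $x$. Matched pairs supported over a compact subset of a chart remain matched when multiplied by a component of $(h+gy,\,h'+g'y')$.*

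*Proof.* That $(1,1)$ is matched is the assumption of equivalence. The Markov property and stationarity give

$$
\mathbb E\big[\Phi((X_s)_{s\le0})\,P_t\varphi(X_0,Y_0)\big]=\mathbb E\big[\Phi((X_{s-t})_{s\le0})\,\varphi(X_0,Y_0)\big].
$$

This proves invariance under the semigroups, and Lemma 4.2 gives invariance under the generators. Both $X_0$ and $\dot X_0$ are functions of the past path, so the remaining claims follow by truncation and dominated convergence. ∎

Fix a ball $\Omega$ in an analytic chart, small enough that $\ker g$ and $\ker g'$ have analytic orthonormal frames $F$ and $F'$ over $\Omega$. Thus $F$ is an $n\times(n-d)$ matrix, possibly empty.

Consider pairs of differential operators on $\Omega\times\mathbb R^n$ and $\Omega\times\mathbb R^{n'}$ whose coefficients are smooth in $x$ and polynomial in the noise variable. Let $\mathfrak A$ be the algebra of those pairs which preserve the matched pairs supported over compact subsets of $\Omega$. We identify a function with the corresponding multiplication operator. When we say that an expression belongs to $\mathfrak A$, we mean the pair formed by it and its primed counterpart.

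We will repeatedly use the following fact:

$$
\text{if a pair of functions }(\varphi,0)\text{ belongs to }\mathfrak A,\text{ then }\varphi=0. \tag{4.1}
$$

Indeed, $(\zeta\varphi^2,0)$ is matched for every cutoff function $\zeta(x)\ge0$. Hence $\mu(\zeta\varphi^2)=0$, and $\mu$ has full support. In particular, two functions of $x$ alone which form a pair in $\mathfrak A$ are equal.

Put $a=gg^\top$ and use the coordinates $v=h+gy$ and $z=F^\top y$, so that $y=g^\top a^{-1}(v-h)+Fz$. Since $gF=0$, Itô's formula gives

$$
L=v\cdot\nabla_x+a\theta\cdot\nabla_v+\tfrac12a:\nabla_v^2+\vartheta\cdot\nabla_z+\tfrac12\Delta_z,
$$

where

$$
a\theta=D_vh+(D_vg-gA)y,\qquad \vartheta=(D_vF^\top-F^\top A)y.
$$

Both $\theta$ and $\vartheta$ are affine in $z$ and have total degree at most two in $(v,z)$. For $e,f\in\mathbb R^d$ define

$$
\ell(e,f)=F^\top(D_eg)^\top a^{-1}f,\qquad S_e=F^\top(D_eg)^\top a^{-1}(D_eg)F.
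$$

We write $[z]_j$ for any scalar or vector polynomial in $z$ of degree at most $j$ with coefficients smooth in $x$. These coefficients may differ between the two models.

**Lemma 4.5.** *For all $e,f\in\mathbb R^d$, the algebra $\mathfrak A$ contains a function $(\ell(e,f)-\ell(f,e))\cdot z+[z]_0$. Moreover, there is an algebra $\mathfrak B$ of pairs of operators which contains the same pairs of functions as $\mathfrak A$, and which contains operators of the form*

$$
\begin{aligned}
H_0&=\tfrac12\Delta_z+[z]_1\cdot\nabla_z+[z]_2,\\
H_1(e)&=e\cdot\nabla_x+\big((D_eF^\top)Fz+[z]_0\big)\cdot\nabla_z+[z]_2,\\
H_2(e)&=-\tfrac32\,\ell(e,e)\cdot\nabla_z-\tfrac12\,z\cdot S_ez+[z]_1.
\end{aligned}
$$

*Proof.* By Lemma 4.4, $L$ and $v$ belong to $\mathfrak A$. Since $[[L,v_i],v_j]=a_{ij}$, we have $a=a'$. Therefore

$$
T=a^{-1}[L,v]=\nabla_v+\theta\in\mathfrak A.
$$

With $e_i$ the coordinate vectors, the functions

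$$
R_{ij}=[T_i,T_j]=\partial_{v_i}\theta_j-\partial_{v_j}\theta_i=\big(\ell(e_i,e_j)-\ell(e_j,e_i)\big)\cdot z+r_{ij}(x,v)
$$

belong to $\mathfrak A$, where $r_{ij}$ is affine in $v$. So do $\partial_{v_l}R_{ij}=[T_l,R_{ij}]$, and hence so does $R_{ij}(x,sv,z)$ for each real $s$. The choice $s=0$ proves the first claim.

Define $\chi=\int_0^1v\cdot\theta(x,sv,z)\,\mathrm ds$. Differentiating under the integral gives

$$
\theta_j-\partial_{v_j}\chi=\sum_iv_i\int_0^1sR_{ij}(x,sv,z)\,\mathrm ds .
$$

The right-hand side is in $\mathfrak A$, as the integrand is a polynomial in $s$. Hence $e^{-\chi}\nabla_ve^{\chi}=\nabla_v+\nabla_v\chi$ belongs to $\mathfrak A$. Let $\mathfrak B=e^\chi\,\mathfrak A\,e^{-\chi}$, where each model is conjugated by its own $\chi$. This is a purely algebraic operation on differential operators, and it fixes all functions. The algebra $\mathfrak B$ contains $v$, $\nabla_v$ and

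$$
H=e^\chi\Big(L-\tfrac12\sum_{i,j}a_{ij}T_iT_j\Big)e^{-\chi}.
$$

The function $\chi$ is affine in $z$. Writing $\gamma=\nabla_z\chi$, we obtain

$$
H=v\cdot\nabla_x+\tfrac12\Delta_z+(\vartheta-\gamma)\cdot\nabla_z-\tfrac12\theta\cdot a\theta
+\Big(\tfrac12|\gamma|^2-\vartheta\cdot\gamma-v\cdot\nabla_x\chi-\tfrac12\nabla_v\cdot(a\theta)\Big).
$$

This operator is a polynomial in $v$ and contains no derivatives in $v$. Its derivatives $\partial_v^\alpha H$ are iterated commutators with $\nabla_v$. By Taylor's formula its value at a fixed $v=e$, namely $\sum_\alpha(e-v)^\alpha\partial_v^\alpha H/\alpha!$, belongs to $\mathfrak B$. Replacing $e$ by its multiples, we see that each homogeneous part $H_j(e)$ belongs to $\mathfrak B$.

It remains to read off the parts of degree $0$, $1$ and $2$. The last bracket in $H$ is affine in $z$. Differentiating $gF=0$ shows that the part of $\vartheta$ of degree two in $v$ is $-\ell(v,v)$, while that of $\gamma$ is $\frac12\ell(v,v)$. The part of $\theta\cdot a\theta$ which is quadratic in both $v$ and $z$ is $z\cdot S_vz$. This gives the stated forms. ∎

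The range of $g^\top$ lies in $\mathcal V$, so $FF^\top=I-g^\top a^{-1}g$ preserves $\mathcal V$. Hence $F(x)$ maps $\mathcal K_x=F(x)^\top\mathcal V$ isometrically onto $\mathcal V\cap\ker g(x)$.

Let $\mathcal M$ be the vector space of pairs $(p,p')$ of analytic maps on $\Omega$, with $p(x)\in\mathcal K_x$ and $p'(x)\in\mathcal K'_x$, such that

$$
(p\cdot z+r,\ p'\cdot z'+r')\in\mathfrak A
$$

for some smooth functions $r,r'$ of $x$. Let $\mathcal M_x$ be the space of their values at $x$.

**Lemma 4.6.** *For every $x\in\Omega$, the space $\mathcal M_x$ is the graph of an isometry from $\mathcal K_x$ onto $\mathcal K_x'$.*

*Proof.* For $\varphi=p\cdot z+r$ and $\bar\varphi=\bar p\cdot z+\bar r$, Lemma 4.5 gives

$$
\begin{aligned}
[[H_0,\varphi],\bar\varphi]&=p\cdot\bar p,\\
[H_1(e),\varphi]&=(\widetilde D_ep)\cdot z+[z]_0,\qquad \widetilde D_ep:=F^\top D_e(Fp),\\
[H_2(e),[H_0,\varphi]]&=(S_ep)\cdot z+[z]_0.
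\end{aligned}
$$

By the first identity and (4.1), any two elements of $\mathcal M$ satisfy $p\cdot\bar p=p'\cdot\bar p'$. So $\mathcal M_x$ is the graph of an isometry between subspaces, and we must show that it projects onto $\mathcal K_x$ and $\mathcal K_x'$. The other two identities show that $\mathcal M$ is invariant under $(\widetilde D_e,\widetilde D'_e)$ and $(S_e,S'_e)$. Here we use that $\widetilde D_ep$, $\ell(e,f)$ and the range of $S_e$ all lie in $\mathcal K_x$.

*Step 1: $\mathcal M_x$ contains $(\ell(e,f),\ell'(e,f))(x)$.* Let $\delta=[H_2(e),\,\cdot\,]$ and $q=-\frac32\ell(e,e)$. The derivation $\delta$ annihilates functions of $x$, and

$$
\delta z=q,\qquad \delta\nabla_z=S_ez+[z]_0,\qquad \delta^2\nabla_z=S_eq,\qquad \delta^2z=\delta^3\nabla_z=0 .
$$

By the Leibniz rule,

$$
\delta^3H_0=3(S_e^2q)\cdot z+[z]_0 .
$$

Thus $(S_e^2q,S_e'^{\,2}q')\in\mathcal M$. At a fixed $x$, the matrix $S=S_e\oplus S_e'$ is symmetric, and $(q,q')$ lies in its range because $S_e$ and $F^\top(D_eg)^\top$ have the same range. Now $S$ is bijective on its range, and hence on the invariant subspace $\mathcal M_x\cap\operatorname{ran}S$. It follows that $(q,q')\in\mathcal M_x$. Polarization gives the symmetric part of $\ell$, and Lemma 4.5 gives the antisymmetric part.

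*Step 2: surjectivity.* The connection $\widetilde D$ preserves inner products, because $F^\top D_eF$ is antisymmetric. Let $p_0\in\mathcal K_{x_0}$ be orthogonal to the first projection of $\mathcal M_{x_0}$. Extend $p_0$ along a segment $x_0+te$ in $\Omega$ by solving $\widetilde D_ep_0=0$. For $(p,p')\in\mathcal M$, the function $t\mapsto p_0\cdot p$ is analytic, and its $j$-th derivative at zero is $p_0\cdot\widetilde D_e^{\,j}p=0$. It therefore vanishes identically, as in Nagano's argument [15].

By Step 1, $p_0\cdot\ell(e,f)=0$ along the segment for all $f$, that is, $(D_eg)Fp_0=0$. The vector $y(t)=Fp_0$ then satisfies $g\dot y=-(D_eg)y=0$ and $F^\top\dot y=0$, so it is constant. Thus $gy=0$ on every such segment, hence on $\Omega$, and hence on $M$ by analyticity. This means that $y\in\mathcal V\cap\mathcal V^\perp$, so $p_0=0$. The same argument applies to the second projection. ∎

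**Proposition 4.7.** *There are a smooth family of isometries $O(x)$ from $\mathcal V$ onto $\mathcal V'$ and a smooth map $c\colon M\to\mathcal V'$ such that $g=g'O$ on $\mathcal V$, $h=h'+g'c$, and $(X,\,O(X)U+c(X))$ has the same law as $(X',U')$.*

*Proof.* By Lemma 4.6, near any point we can choose $(p_i,p_i')\in\mathcal M$ such that the $p_i$ and the $p'_i$ are bases of $\mathcal K_x$ and $\mathcal K'_x$. The components of $v$, together with the functions $p_i\cdot z+r_i$, form affine coordinates on $\mathcal V$. Their counterparts form affine coordinates on $\mathcal V'$.

The $y$-gradients of these two coordinate systems have the same Gram matrix, since $a=a'$, $gF=0$, $g'F'=0$ and $p_i\cdot p_j=p'_i\cdot p'_j$. Express $\pi'y'$ as an affine combination of the primed coordinates, and form the same combination of the unprimed ones. We obtain, locally,

$$
(\Psi,\pi'y')\in\mathfrak A,\qquad \Psi(x,y)=O(x)\pi y+c(x),
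$$

where $O(x)$ is an isometry onto $\mathcal V'$.

By (4.1) the local functions $\Psi$ agree on overlaps, and $h+gy=h'+g'\Psi$. A partition of unity shows that multiplication by a component of $(\Psi,\pi'y')$ preserves all matched pairs.

Let $\phi_j(x,w')$ be smooth in $x$ and polynomial in $w'\in\mathcal V'$, and put $\varphi_j=\phi_j(x,\Psi)$. By Lemma 4.4, the function $\varphi_0P_{s_1}(\varphi_1P_{s_2}(\cdots\varphi_r))$ is matched with its counterpart built from $\phi_j(x,\pi'y')$. Taking expectations, we find that $(X,\Psi(X,Y))$ and $(X',U')$ have the same mixed moments at finitely many times. Their second components have Gaussian tails, so these moments determine the laws. ∎

We also need a unique continuation property.

**Lemma 4.8.** *Let $O$ be a smooth family of isometries from $\mathcal V$ onto $\mathcal V'$ with $(D_{gw}O)w=0$ for all $w\in\mathcal V$. Then*

$$
\tau_x(e,f,k)=(D_{ge}O)f\cdot Ok
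$$

*is an alternating form on $\mathcal V$. If $\tau_x(\cdot,\cdot,k)=0$ at one point $x$, then $Ok$ is constant on $M$.*

*Proof.* Antisymmetry in $(e,f)$ follows by polarization. Antisymmetry in $(f,k)$ follows by differentiating $Of\cdot Ok=f\cdot k$.

Put $\psi=Ok$ and $\beta(e,f)=\tau(e,f,k)=-Of\cdot D_{ge}\psi$. Since $g$ is onto and $M$ is compact, $|\mathrm d\psi|\le K|\beta|$. The trilinear form $Z(w,e,f)=D_{gw}\beta(e,f)$ is antisymmetric in $(e,f)$, and

$$
Z(w,e,f)-Z(e,w,f)=-Of\cdot D_{[gw,ge]}\psi-(D_{gw}O)f\cdot D_{ge}\psi+(D_{ge}O)f\cdot D_{gw}\psi
$$

is bounded by a multiple of $|\beta|$. A trilinear form which is symmetric in its first two arguments and antisymmetric in its last two vanishes. So $Z$ is a linear function of the displayed expression, and $|\mathrm d\beta|\le K|\beta|$. Grönwall's inequality along curves gives $\beta\equiv0$. ∎

### 4.3 Proof of the main results

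**Proof of Theorem 3.1.** Suppose that the models are equivalent. By Proposition 4.7 we may realize $(X',U')$ as $(X,O(X)U+c(X))$. The processes $(X,U)$ and $(X,U')$ then generate the same filtration.

*Step 1: comparison of drifts.* Apply Itô's formula to $U'$ and compare the result with (2.4) for the second model. By Lemma 4.3 and uniqueness of the semimartingale decomposition,

$$
(D_{h+gw}O)w+D_{h+gw}c-O(\Lambda w+A_{12}\xi)+\Lambda'(Ow+c)+A'_{12}\xi'=0 \tag{4.2}
$$

for all $(x,\xi,\xi',w)$ in the support of $(X_0,\xi_0,\xi_0',U_0)$.

This quadruple is a stationary solution of a stochastic differential equation driven by $B$, and its first three components solve

$$
\dot x=h+gw,\qquad \dot\xi=-\Gamma\xi+Gw,\qquad \dot\xi'=-\Gamma'\xi'+G'(Ow+c) \tag{4.3}
$$

with $w=U$. By Girsanov's theorem, from any initial state $U$ has full support among continuous paths with its initial value. Such paths are dense in $L^1$, even when the final value is prescribed. Since the time interval can be arbitrarily short, the support has the form $\mathcal S\times\mathcal V$. The set $\mathcal S$ is closed and is forward invariant under (4.3) for all bounded measurable controls $w$.

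Replacing $w(t)$ by $\rho w(\rho t)$ and letting $\rho\to\infty$ shows that $\mathcal S$ is also invariant under

$$
\dot x=gw,\qquad \dot\xi=Gw,\qquad \dot\xi'=G'O(x)w. \tag{4.4}
$$

In particular, $\mathcal S$ has points over every $x\in M$, and these can be chosen uniformly bounded.

*Step 2: the shift vanishes.* Let $x(t)$, $t\in\mathbb R$, be an orbit of $h$. Start (4.3) with $w=0$ from one of these bounded points over $x(-T)$, and let $T\to\infty$. We find that $(x(t),0,\xi'(t))\in\mathcal S$, where

$$
\xi'(t)=\int_0^\infty e^{-s\Gamma'}G'c(x(t-s))\,\mathrm ds.
$$

By (4.2) with $w=0$, the pair $(c(x(t)),\xi'(t))$ solves the primed system (2.4) without noise. That system is stable and the solution is bounded on $\mathbb R$, so it is zero. Hence $c=0$ and $h=h'$. The terms of degree two and one in $w$ in (4.2) now give the first two identities in (3.1).

*Step 3: the memory kernels.* Fix $x_0$. Let $\mathcal P\subset\mathcal V\times\mathcal V'$ be the span of the vectors $\big(\int w\,\mathrm dt,\int O(x)w\,\mathrm dt\big)$, taken over all controls for which $\dot x=gw$ describes a loop at $x_0$.

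Following such a loop in (4.4) produces two points of $\mathcal S$ over $x_0$. Steer both to a given $x$ in time $s>0$, using the same control in (4.3). Their difference is multiplied by $(e^{-s\Gamma},e^{-s\Gamma'})$. Subtracting the two instances of (4.2) gives

$$
O(x)\kappa(s)\eta=\kappa'(s)\eta'\qquad\text{for all }(\eta,\eta')\in\mathcal P.
$$

It remains to show that $(e,O(\bar x)e)\in\mathcal P$ for all $e\in\mathcal V$ and $\bar x\in M$.

Let $(p,-p')$ be orthogonal to $\mathcal P$. Then $\int(p-O(x)^\top p')\cdot w\,\mathrm dt$, along a solution of $\dot x=gw$ starting at $x_0$, depends only on the endpoint. It defines a function $\phi$ on $M$. This function is a primitive of a smooth one-form, as the choice $w=g^\top a^{-1}\dot x$ shows. Constant controls give

$$
D_{ge}\phi=(p-O^\top p')\cdot e,\qquad e\in\mathcal V.
$$

At a maximum of $\phi$ we have $p'=Op$, and $D_{gf}D_{ge}\phi=-\tau(f,e,p)$ is symmetric in $(e,f)$. It is also antisymmetric, so it vanishes. By Lemma 4.8, $O(\bar x)p=p'$ for every $\bar x$. Thus $(p,-p')$ is orthogonal to $(e,O(\bar x)e)$, as required.

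*Step 4: the converse.* Assume the conditions of the theorem and set $U'=O(X)U$. Then $\dot X=h'+g'U'$, and Itô's formula with (3.1) gives

$$
\mathrm dU'_t=-\Big(\Lambda'U'_t+\int_0^\infty\kappa'(s)U'_{t-s}\,\mathrm ds\Big)\mathrm dt+O(X_t)\,\mathrm dB_t.
$$

The last term defines a Brownian motion in the filtration of $(X,U')$. By stability of (2.4), $U'$ has the law of the active noise of $\mathfrak m'$. Moreover, given its own past, its future is independent of the past of $X$.

Complete $U'$ to a process $Y'$ by sampling the remaining components from their conditional law given $U'$, conditionally independently of $X$. Given the past of $U'$, the past of $X$ is then independent of the whole of $Y'$. So $(X,Y')$ is a stationary solution of (2.2) for $\mathfrak m'$, and Lemma 4.1 shows that the models are equivalent. ∎

**Proof of Theorem 3.3.** Theorem 3.1 gives $h=h'$ and a family $O$. Let

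$$
E_0=\{k\in\mathcal V: Ok\text{ is constant}\},
$$

and let $E$ be its orthogonal complement in $\mathcal V$. If $E=0$, then $O$ is constant, and the field $g'U'$ has the law of $g'OU=gU$. Suppose that $E\ne0$. We show that both (i) and (ii) fail.

If $e\in\mathcal V\cap\ker g(x)$, then $\tau_x(e,\cdot,\cdot)=0$, and so $e\in E_0$ by Lemma 4.8. This proves (a) in Definition 3.2. It also shows that $g(x)$ is injective on $E$, so $\dim E\le d$.

By the last identity in (3.1), neither $O(x)\kappa(s)$ nor $O(x)\kappa(s)^\top$ depends on $x$. The ranges of $\kappa(s)$ and $\kappa(s)^\top$ therefore lie in $E_0$, and both operators annihilate $E$.

Next, the operator

$$
O^\top D_hO=\Lambda-O^\top\Lambda'O
$$

is antisymmetric and vanishes on $E_0$. For $k\in E_0$ it follows that $O\Lambda k=\Lambda'Ok$ and $O\Lambda^\top k=\Lambda'^\top Ok$, and these are constant. Hence $E_0$ and $E$ are invariant under $\Lambda$ and $\Lambda^\top$.

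Taking symmetric parts gives $O(\Lambda+\Lambda^\top)=(\Lambda'+\Lambda'^\top)O$. By differentiation, every $O^\top D_vO$ commutes with $\Lambda+\Lambda^\top$. Since $\tau$ is alternating, it vanishes on three eigenvectors of $\Lambda+\Lambda^\top$ unless they share an eigenvalue. For an eigenvector $e\in E$, Lemma 4.8 provides eigenvectors $f,k\in E$ with $\tau_x(e,f,k)\ne0$. These three vectors are linearly independent, which proves (b). In particular $3\le\dim E\le d$.

The identities $D_{ge}(Oe)=0$ and $D_{gf}(Oe)=-D_{ge}(Of)$ imply $D_{[ge,gf]}(Oe)=-D_{ge}D_{ge}(Of)$. As $|Of|$ is constant,

$$
Of\cdot D_{[ge,gf]}(Oe)=|D_{ge}(Of)|^2 .
$$

The right-hand side is nonzero at $x$ for the vectors just chosen. This proves (c), so $\mathfrak m$ is exceptional.

Finally, suppose that $d\le3$. Then $d=\dim E=3$. The space $O(x)E$ is the orthogonal complement of $OE_0$, so it does not depend on $x$. Hence $x\mapsto O(x)|_E$ takes values in a copy of the orthogonal group in dimension three.

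Every tangent vector equals $ge$ for some $e\in E$, and $D_{ge}O=0$ forces $e\in E\cap E_0$ by Lemma 4.8. The map is thus a local diffeomorphism. As $M$ is compact and connected, it covers $SO(3)\cong\mathbb{RP}^3$. Therefore $M$ is diffeomorphic to $S^3$ or $\mathbb{RP}^3$. ∎

**Proof of Theorem 3.7.** The stationary mean of (3.2) is

$$
\int_{[0,\infty)^r}\mathbb E\Big[\prod_{l=0}^r\nu f_l(X_{s_1+\dots+s_l})\Big]\prod_{l=1}^r\lambda e^{-(\lambda+q_l)s_l}\,\mathrm ds .
$$

The expectation is bounded and continuous in $s$. After the substitution $s_l\mapsto e^{-s_l}$, the Weierstrass theorem shows that these integrals determine it. By Assumption 3.6, two models with the same moments $m_j$ are therefore equivalent.

Each $m_j$ is continuous on $\Theta_k$. Indeed, along a convergent sequence of models the invariant measures are tight, since their Gaussian marginals converge. The solutions converge pathwise, locally uniformly in time and in the initial condition. Every limit of the invariant measures is thus invariant for the limit model, and Lemma 4.1 identifies it.

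Averaging the bound in Lemma 4.1 over the sampling times gives geometric ergodicity of $(X_{t_i},Y_{t_i})$. Moreover, $\mathbb E|Y_{t_i}|^2$ is bounded. Conditioning on everything up to index $i+r_j$, we obtain

$$
\big|\mathbb E\big[(\psi_j(i)-m_j)(\psi_j(i+r_j+l)-m_j)\big]\big|\le Ke^{-l/K},\qquad l\ge1 .
$$

Hence $\mathbb E|\widehat m_j-m_j|^2\le K(1+j)/N$, and $\mathbb E\,\Delta_N(\mathfrak m)\le KN^{-1/2}$ for the true model. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\Delta_N(\mathfrak m)<N^{-1/4}$ for all large powers of two.

Let $\mathfrak m\in\Theta_{k_0}$. By density and continuity, eventually $\widehat{\mathfrak m}_N\in\Theta_{k_0}$ and

$$
\sum_j2^{-j}\,|m_j(\widehat{\mathfrak m}_N)-m_j(\mathfrak m)|<2N^{-1/4}.
$$

Every limit point of $\widehat{\mathfrak m}_N$ in the compact set $\Theta_{k_0}$ is therefore equivalent to $\mathfrak m$. By Theorem 3.3 it has the same $h$ and, under (i) or (ii), the same $C$ and $\mathcal D$. These quantities are continuous on $\Theta_{k_0}$ with values in $C^\infty$, which proves the claim. ∎

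## 5 Lévy area correction and the limit flow

As $\varepsilon\to0$, the flow of (2.1) converges to a Brownian flow; see [10, Chapter 5] and [16, Section 5.1]. In local coordinates, the limit flow has infinitesimal covariance $\mathcal D(x,\bar x)+\mathcal D(\bar x,x)^\top$ and Itô drift $h+b$, where

$$
b_i(x)=\sum_j\partial_{x_j}\mathcal D_{ij}(x,\bar x)\big|_{\bar x=x}.
$$

This $b$ is the term called the Lévy area correction in [17]. Theorems 3.3 and 3.7 immediately give the following.

**Corollary 5.1.** *Let Assumption 2.1 hold, together with (i) or (ii) of Theorem 3.3. The law of one stationary trajectory, at a single unknown $\varepsilon>0$, determines the law of the limit flow. It also determines $h$ and $b$ individually. Under Assumption 3.6, these coefficients and the two-point covariance of the limit flow are estimated strongly consistently by $\widehat{\mathfrak m}_N$.*

**Example 5.2.** The corollary fails for data from the limit equation. On $\mathbb R/2\pi\mathbb Z$ take a constant $h$, an integer $j\ge1$, and

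$$
g(x)=\sqrt{\alpha^2+\gamma^2}\,(\cos jx,\ \sin jx),\qquad
A=\begin{pmatrix}\alpha&\gamma\\-\gamma&\alpha\end{pmatrix},\qquad \alpha>0.
$$

Formula (2.3) gives

$$
\mathcal D(x,\bar x)=\tfrac12\cos j(x-\bar x)+\tfrac{\gamma}{2\alpha}\sin j(x-\bar x).
$$

The limit equation is $\mathrm dX_t=(h+j\gamma/(2\alpha))\,\mathrm dt+\mathrm dW_t$, so it reveals a single number. Yet the limit flow has Lyapunov exponent $-j^2/2$. For every $\varepsilon>0$, one trajectory determines $h$, $j$ and $\gamma/\alpha$. It therefore determines the rate at which two particles synchronize in the limit flow, although no second particle is ever observed.

## 6 Conclusion

We have classified the analytic systems with nondegenerate Ornstein–Uhlenbeck noise on a compact manifold that share a stationary law, assuming that the noise fields span the tangent space. Outside an explicit exceptional class, one trajectory determines the law of the whole driving field. This information is present at every positive correlation time and is lost in the white noise limit.

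Several questions remain open. Our estimator proves that consistent reconstruction is possible, but it is not a practical algorithm, and we have no rate for it. The dependence of the optimal rate on $\varepsilon$ would measure how quickly the two-point information disappears. We also do not know whether nonconstant solutions of (3.1) exist on tori of high dimension. Finally, the proof uses analyticity in Lemma 4.6 and the linear dynamics of the noise throughout, so smooth coefficients and non-Gaussian noise would require new arguments.
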